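# NONNEGATIVE QUADRATIC TOEPLITZ ESTIMATORS ARE RATIO CONSISTENT FOR AT MOST TWO MEMORY EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=C_N^{1/2}ZR_T^{1/2}$, where $R_T$ is a Toeplitz matrix whose spectral density is regularly varying at $0$ with index $-a$, $0\le a<1$. For $a>0$, Tian and Yao proved that the unbiased Toeplitz estimator of $R_T$ is ratio consistent, and showed that the usual nonnegative definite one can fail to be. We study the relative bias of all estimators that are linear in $X^*X$, Toeplitz, and nonnegative definite for every data set. Among any three densities with exponents $a_1<a_2<a_3$, one keeps a bias of order at least $(a_2-a_1)(a_3-a_2)$. The bias can be removed for exactly two exponents when $|\theta|^af(\theta)$ is positive and continuous, and for exactly one when all continuous slowly varying factors are allowed. We also find the optimal bias over an interval of exponents bounded away from $1$, up to a logarithmic factor. When the location of the pole is unknown, the usual biased estimator is optimal in this class up to an absolute constant, for densities continuous away from the pole.

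## 1. INTRODUCTION

The records of a large sensor array are seldom independent in time, and the spectral methods of random matrix theory are usually applied after this dependence has been removed. A standard model is the $N\times T$ matrix
$$X=C_N^{1/2}ZR_T^{1/2},\tag{1}$$
where $Z$ is a white noise, $C_N$ carries the signals, and $R_T$ is an unknown Toeplitz covariance matrix. The matrix $S=N^{-1}X^*X$ has mean $\xi_NR_T$, where $\xi_N=N^{-1}\operatorname{tr}C_N$. One turns $S$ into a Toeplitz matrix $\hat R_T$ and compares
$$\tilde S=\frac1TX\hat R_T^{-1}X^*\qquad\text{with}\qquad S^w=\frac1TC_N^{1/2}ZZ^*C_N^{1/2}.\tag{2}$$

There are two classical choices of $\hat R_T$. Dividing the sum of the $k$th diagonal of $S$ by $T-|k|$ gives an unbiased estimator, which may be indefinite. Dividing it by $T$ gives a biased estimator, which is always nonnegative definite. For summable covariances, Vinogradova, Couillet and Hachem [11] proved that both are consistent in spectral norm when $N\asymp T$.

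Long range dependence separates the two. Tian and Yao [10] proved that, for $N\gg\log^3T$, the unbiased estimator is *ratio consistent*:
$$\|R_T^{-1/2}\hat R_TR_T^{-1/2}-\xi_NI\|\to0.\tag{3}$$
This is enough for the whitening (2). They also showed that (3) fails for the biased estimator, and suggested that most tapers share this defect [10, Proposition 2.3 and Remark 2.3].

One may still hope for a better nonnegative estimator. The candidates include lag windows, data tapers, multitapers, bandwidths depending on the frequency, and prewhitening by a fixed filter. Each is a linear map from nonnegative matrices to nonnegative Toeplitz matrices. In this paper we determine how far (3) extends to the class of all such maps.

**Main contributions.** First, no estimator in this class satisfies (3) for three different memory exponents, however large $N$ is. This holds even if the three spectral densities are known in advance.

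Second, we count the exponents for which (3) can be achieved. The answer is two for densities of fractional ARIMA type, and one if the estimator must handle every continuous slowly varying factor. Over an interval of exponents of length $h$, bounded away from $1$, the best asymptotic bias lies between constant multiples of $h^2$ and $h^2\log^2(2/h)$.

Third, we treat a pole of exponent $a$ at an unknown frequency. In the worst case, the condition number of the expected ratio matrix exceeds $1$ by at least a constant times $a/(1-a)$. The biased estimator attains this order for densities continuous away from the pole. For the usual nonnegative tapers the lower bound holds at every location of the pole, which proves the suggestion of [10] for them.

The closest earlier result is the counterexample of [10], which concerns one estimator. The relative bias of the periodogram near a pole is classical [5, 9]. Mullis and Scharf [7] described the nonnegative quadratic spectral estimators that commute with frequency shifts. We assume neither this symmetry nor that $\hat R_T$ comes from a nonnegative quadratic spectral estimate.

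Two ideas in our proof are borrowed. The use of three functions to build a parabola comes from Korovkin's theorem [6]. The extremal role of the sine taper is known from minimum bias spectral estimation [8]. The new ingredient is Proposition 4.4, which shows that a positive Toeplitz-valued map cannot preserve this extremality at three neighbouring frequencies.

**Notations.** We write $R_T(g)$ for the matrix with entries $\frac1{2\pi}\int_{-\pi}^\pi g(\theta)e^{-i(j-k)\theta}d\theta$, $1\le j,k\le T$. The relation $A\le B$ means that $B-A$ is nonnegative definite. The letter $K$ denotes a positive constant that may change from line to line. It is absolute unless a dependence is indicated.

**Organization.** Section 2 states the results. Section 3 gives their consequences for whitening and signal detection. Section 4 contains the proofs.

## 2. THE MODEL AND MAIN RESULTS

**The model and assumptions.** Let $N=N(T)\to\infty$. For statements about the random matrix (1), we use the setting of [10].

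**A1** The rows $z_n$ of $Z$ are i.i.d., real or complex, and either standard Gaussian or uniform on the sphere of radius $\sqrt T$.

**A2** $C_N=\operatorname{diag}(c_1,\dots,c_N)\ge0$, with $N^{-1}\operatorname{tr}C_N^2=O(1)$, $\|C_N\|=O(\log T)$ and $\liminf\xi_N>0$.

We take $R_T=R_T(f)$. For $0\le a<1$, let $\mathcal F_a$ be the set of even densities
$$f(\theta)=|\theta|^{-a}L(1/|\theta|),$$
with $L$ slowly varying at infinity, that are bounded away from $0$ and $\infty$ on compact subsets of $(0,\pi]$. For $a>0$ this is the class of [10]. We use two subclasses:

- $\mathcal F_a^c$ contains the $f\in\mathcal F_a$ that are continuous on $(0,\pi]$.
- $\mathcal F_a^0$ contains those for which $|\theta|^af(\theta)$ extends to a positive continuous function on $[-\pi,\pi]$.

Stationary invertible fractional ARIMA processes with $d=a/2$ belong to $\mathcal F_a^0$.

A *positive rectification* is a deterministic real-linear map $\Phi_T$, from Hermitian $T\times T$ matrices to Hermitian Toeplitz matrices, such that $A\ge0$ implies $\Phi_T(A)\ge0$. The associated estimator is $\hat R_T=\Phi_T(S)$. A map defined only on real symmetric matrices is included by applying it to $\operatorname{Re}A$.

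Let $D_\omega=\operatorname{diag}(e^{-ij\omega})_{j=1}^T$. We call $\Phi_T$ *equivariant* if $\Phi_T(D_\omega AD_\omega^*)=D_\omega\Phi_T(A)D_\omega^*$ for all $A$ and $\omega$. For example, any fixed matrix $(w_{j,k})\ge0$ defines an equivariant positive rectification by
$$\hat r_k=\sum_jw_{j+k,j}S_{j+k,j}.\tag{4}$$
This covers the biased estimator, nonnegative definite lag windows, data tapers and multitapers.

Let $\lambda_T^-(f)\le\lambda_T^+(f)$ be the extreme eigenvalues of $R_T^{-1/2}\Phi_T(R_T)R_T^{-1/2}$. Define the *relative bias* and the *distortion* by
$$\varepsilon_T(f)=\max_\pm|\lambda_T^\pm(f)-1|,\qquad d_T(f)=\frac{\lambda_T^+(f)}{\lambda_T^-(f)}-1,$$
with $d_T(f)=\infty$ if $\lambda^-_T(f)=0$. The distortion ignores scalar factors, and $d_T\le4\varepsilon_T$ whenever $\varepsilon_T\le1/2$.

**Main results.**

**Theorem 2.1.** *Let $0\le a_1<a_2<a_3<1$ and $f_k\in\mathcal F_{a_k}$. For every sequence of positive rectifications,*
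$$\liminf_{T\to\infty}\ \max_{k=1,2,3}d_T(f_k)\ge\frac{(a_2-a_1)(a_3-a_2)}K.$$

**Theorem 2.2.** *Let $E\subset[0,1)$.*

*(i) There are positive rectifications with $\varepsilon_T(f)\to0$ for every $f\in\bigcup_{a\in E}\mathcal F_a^0$ if and only if $E$ has at most two elements.*

*(ii) There are positive rectifications with $\varepsilon_T(f)\to0$ for every $f\in\bigcup_{a\in E}\mathcal F_a^c$ if and only if $E$ has at most one element.*

**Theorem 2.3.** *Let $0\le a_1<a_2\le\bar a<1$ and $h=a_2-a_1$. With the infimum taken over all sequences of positive rectifications,*
$$\frac{h^2}K\le\inf_{(\Phi_T)}\ \sup_{a_1\le a\le a_2}\ \sup_{f\in\mathcal F_a^c}\ \limsup_{T\to\infty}\varepsilon_T(f)\le K_{\bar a}\,h^2\log^2\frac2h.$$

For complex data the pole may lie at any frequency. Put $f_\omega=f(\cdot-\omega)$.

**Theorem 2.4.** *Let $0<a<1$ and $f\in\mathcal F_a$.*

*(i) For every sequence of positive rectifications,*
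$$\liminf_{T\to\infty}\ \sup_\omega d_T(f_\omega)\ge\frac a{K(1-a)}.$$

*(ii) If the $\Phi_T$ are equivariant, then $d_T(f_\omega)$ does not depend on $\omega$. If also $\Phi_T(I)=I$, then $\limsup\lambda_T^-(f)\le1-a/K$.*

*(iii) If $f\in\mathcal F_a^c$, the biased estimator satisfies $\limsup d_T(f)\le Ka/(1-a)$.*

These theorems concern the mean of the estimator. The next result transfers them to the random matrix $W_T=\xi_N^{-1}R_T^{-1/2}\Phi_T(S)R_T^{-1/2}$.

**Proposition 2.5.** *Assume A1, A2 and $f\in\mathcal F_a$.*

*(i) For every sequence of positive rectifications,*
$$\lambda_{\max}(W_T)\ge(1-o_P(1))\lambda_T^+(f),\qquad\lambda_{\min}(W_T)\le(1+o_P(1))\lambda_T^-(f).$$

*(ii) Suppose that $N/\log^2T\to\infty$. For the biased estimator and the estimators constructed for Theorems 2.2 and 2.3, almost surely $\limsup\|W_T-I\|\le\limsup\varepsilon_T(f)$.*

Thus, for $N\gg\log^2T$, Theorem 2.2 remains true with "$\varepsilon_T(f)\to0$" replaced by (3), in probability or almost surely.

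**Remark 2.1.** All three properties of $\Phi_T$ are needed. The unbiased estimator is linear and Toeplitz. The matrix $S$ is linear, nonnegative and unbiased. Finally, one may use the unbiased estimator when it is nonnegative and the biased one otherwise. This nonlinear rule is ratio consistent under the conditions of [10]. Another nonlinear correction is given in [3].

## 3. APPLICATIONS TO WHITENING AND SIGNAL DETECTION

We set $\|\tilde S\|=\infty$ if $\hat R_T$ is singular.

**Corollary 3.1.** *Assume A1 and A2, and fix a sequence of positive rectifications. There are at most two exponents $a$ such that (3) holds in probability for some $f\in\mathcal F_a$. If $C_N=I$, $Z$ is Gaussian and $N/T\to c\in(1,\infty)$, the same is true of the convergence $\|\tilde S-S^w\|\to0$.*

*Proof.* By Proposition 2.5(i), (3) implies $\varepsilon_T(f)\to0$, so Theorem 2.1 applies. In the second case $\tilde S=ZW_T^{-1}Z^*/T$. Hence
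$$\|\tilde S-S^w\|\ge\lambda_{\min}(Z^*Z/T)\,\|W_T^{-1}-I\|,$$
and $\lambda_{\min}(Z^*Z/T)\to(\sqrt c-1)^2$ by the Bai–Yin theorem [1]. □

The test of [10, Section 3] declares a signal when the largest eigenvalue of $\tilde S$ separates from the Marchenko–Pastur edge $(1+\sqrt c)^2$. For large $c$, every normalized estimator (4) makes this test detect a signal in pure noise.

**Corollary 3.2.** *Let $C_N=I$, let $Z$ be complex Gaussian, and let $f\in\mathcal F_a$ with $a>0$. Let the $\Phi_T$ be equivariant positive rectifications with $\Phi_T(I)=I$. If $N/T\to c\in[K/a^2,\infty)$, then for some $\delta>0$,*
$$\mathbb P\big(\|\tilde S\|>(1+\sqrt c)^2+\delta\big)\to1.$$

*Proof.* We have $\|\tilde S\|\ge\lambda_{\min}(Z^*Z/T)/\lambda_{\min}(W_T)$. By Theorem 2.4(ii) and Proposition 2.5(i), this is at least $(\sqrt c-1)^2(1+a/K')-o_P(1)$ for an absolute $K'$. It remains to take $K$ large. □

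**Open questions.** We do not know whether a logarithmic factor is necessary in Theorem 2.3. We have not optimized the absolute constants, and those given by the proofs of the lower bounds are small.

## 4. PROOF OF MAIN RESULTS

### 4.1. Some preliminary works

We use the frequency variable $y=T\theta$. For $v\in\mathbb C^T$ and for a function $\varphi$ on $\mathbb R$, put
$$\hat v(y)=T^{-1/2}\sum_{j=1}^Tv_je^{ijy/T},\qquad\hat\varphi(y)=\int\varphi(\tau)e^{i\tau y}d\tau.$$
A function $g$ on $[-\pi T,\pi T]$ is extended periodically, and we write $[g]=R_T(g(T\cdot))$. Thus
$$v^*[g]v=\frac1{2\pi}\int_{-\pi T}^{\pi T}g|\hat v|^2dy.\tag{5}$$
In bounds on periodic functions, $|y|$ means the distance to $2\pi T\mathbb Z$. For $g\in L^1(\mathbb R)$ let $g^\#=\sum_kg(\cdot+2\pi Tk)$. Then $v^*[g^\#]v=\frac1{2\pi}\int_{\mathbb R}g|\hat v|^2$.

By Carathéodory's theorem [4], every nonnegative Toeplitz matrix $H$ has a *representing measure* $\mu\ge0$ on $[-\pi T,\pi T)$, such that $v^*Hv=\int|\hat v|^2d\mu$ for all $v$.

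For $f\in\mathcal F_a$ let $f_T(y)=f(y/T)/f(1/T)$. The uniform convergence theorem [2, Theorem 1.2.1] gives $f_T(y)\to|y|^{-a}$ locally uniformly for $y\neq0$. Potter's theorem [2, Theorem 1.5.6] gives, for every $\epsilon>0$,
$$f(\theta')/f(\theta)\le K_{f,\epsilon}\max_\pm|\theta'/\theta|^{-a\pm\epsilon},\qquad0<|\theta|,|\theta'|\le\pi.\tag{6}$$
Together they imply that, for fixed $s,\epsilon>0$ and large $T$,
$$\tfrac12\min_\pm|y/s|^{-a\pm\epsilon}\le\frac{f(y/T)}{f(s/T)}\le2\max_\p|y/s|^{-a\pm\epsilon},\qquad0<|y|\le\pi T.\tag{7}$$

Put $m_a(\varphi)=\frac1{2\pi}\int|y|^{-a}|\hat\varphi|^2dy$. For $\varphi\in C_c^\infty(0,1)$ let $v_\varphi=(T^{-1/2}\varphi(j/T))_j$. Poisson summation gives $\hat v_\varphi=\hat\varphi^\#$, so by dominated convergence
$$v_\varphi^*[f_T]v_\varphi\to m_a(\varphi).\tag{8}$$
Such a $\hat\varphi$ is reproduced by convolution with a fixed Schwartz function. The Cauchy–Schwarz inequality then gives the Plancherel–Pólya bound
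$$\sum_{j\in\mathbb Z}(1+|j|)^{-a}\sup_{[j,j+1]}|\hat\varphi|^2\le Km_a(\varphi).\tag{9}$$

Fix $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $\int\phi=1$. For $0<\eta\le1$ define
$$\chi(y)=|\hat\phi(\eta y)|^2,\qquad\text{so that}\qquad1-\eta^2y^2/2\le\chi(y)\le1.\tag{10}$$
The function $\chi$ decays faster than any power of $\eta|y|$.

**Lemma 4.1.** *For every positive rectification and all positive densities $f,g$, we have $\lambda_T^-(f)\le\lambda_T^+(g)$.*

*Proof.* Let $r$ be the smallest number with $R_T(f)\le rR_T(g)$. Applying $\Phi_T$ gives $\lambda_T^-(f)R_T(f)\le r\lambda_T^+(g)R_T(g)$. The claim follows from the minimality of $r$. □

For a given $f\in\mathcal F_a$, write $e_T\rightsquigarrow e$ if $e_T\to e$ in $L^1(-1,1)$ and
$$\sup_{1\le|y|\le\pi T}\big|e_T(y)/f_T(y)-|y|^ae(y)\big|\to0.$$
Put $\|e\|_a=\int_{-1}^1|e|+\sup_{|y|\ge1}|y|^a|e(y)|$.

**Lemma 4.2.** *If $e_T$ is real and $e_T\rightsquigarrow e$, then $\limsup\|[f_T]^{-1/2}[e_T][f_T]^{-1/2}\|\le K\|e\|_a$.*

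*Proof.* Split (5) at $|y|=1$. It suffices to show that $\sup_{|y|\le1}|\hat v|^2\le Kv^*[f_T]v$. The de la Vallée Poussin kernel reproduces $\hat v$ and is bounded by $K/(1+y^2)$. By (7), $f_T\ge\frac12\min(|y|^{1/2},|y|^{-3/2})$. The Cauchy–Schwarz inequality gives the claim. □

Let $\mathbf 1=(1,\dots,1)^\top$ and $\mathcal I_A(y)=T^{-1}\mathbf 1^*D_{y/T}^*AD_{y/T}\mathbf 1$. The biased estimator is $[\mathcal I_S]$. We have $\mathcal I_{[g]}=F_T*g$, where $F_T$ is the rescaled Fejér kernel. It has mass one and satisfies
$$F_T(y)\le\frac K{1+y^2},\qquad F_T(y)\to F(y)=\frac{2\sin^2(y/2)}{\pi y^2}.$$
Put $\Delta_a=F*|\cdot|^{-a}-|\cdot|^{-a}$.

**Lemma 4.3.** *If $f\in\mathcal F_a^c$, then $F_T*f_T-f_T\rightsquigarrow\Delta_a$. Moreover,*
$$\int_{-1}^1|\Delta_a|\le\frac{Ka}{1-a},\qquad|y|^a|\Delta_a(y)|\le\frac{Ka}{1-a}|y|^{-1/2}\quad\text{for }|y|\ge1.$$

*Proof.* The first bound follows from
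$$\int_{-1}^1\big||y-z|^{-a}-1\big|dy\le\frac{2a}{1-a}+2a\log(2+|z|).$$
For the second, integrate $F(z)\big||1-z/y|^{-a}-1\big|$ in $z$. Where $|1-z/y|\le1/2$ we have $F\le K/y^2$, so this region contributes at most $Ka/((1-a)|y|)$. Elsewhere the integrand is at most $KaF(z)|z/y|^{1/2}$.

Convergence in $L^1(-1,1)$ follows from (7). For the uniform part, take $1\le y_T\le\pi T$ with $y_T\to y\in[1,\infty]$. For fixed $z\ne y$,
$$f_T(y_T-z)/f_T(y_T)\to|1-z/y|^{-a}.$$
This follows from regular variation along subsequences with $y_T/T\to0$, and from continuity along those with a positive limit.

Put $r=|y_T-z|/y_T\le1+|z|$. By (6), the ratio is at most $K_f(r^{-a'}+r^{1/2})$ for some $a'<1$. For $\delta\le1/2$, the set $\{r\le\delta\}$ contributes at most $K_f\delta^{1-a'}$ to its integral against $F_T$. Dominated convergence applies on the complement. □

### 4.2. Proof of Theorem 2.1

#### 4.2.1. An inequality for positive rectifications

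Let $\sigma_j=\sqrt{2/T}\sin(\pi j/T)$. Summing two geometric series gives
$$|\hat\sigma(y)|=\frac{\sqrt2\sin(\pi/T)\,|\cos(y/2)|}{T|\cos(y/T)-\cos(\pi/T)|},\qquad|\hat\sigma(y)|^2\to\Sigma(y)=\frac{8\pi^2\cos^2(y/2)}{(\pi^2-y^2)^2}.$$
The convergence is locally uniform. By Parseval's identity, $\frac1{2\pi}\int\Sigma=1$ and $\frac1{2\pi}\int y^2\Sigma=\pi^2$.

The two functions $\Sigma(y\pm\pi/2)$ have no common zero, and $\sum_\pm\cos^2(y/2\pm\pi/4)=1$. Using the first fact for $|y|\le10$ and the second for $|y|>10$, we get for large $T$
$$|\hat\sigma(y)|^2\le\frac K{(1+|y|)^4}\le K'\sum_\pm|\hat\sigma(y\pm\pi/2)|^2.\tag{11}$$

Throughout Section 4.2, $t$ ranges over $\{0,\pm\pi/2\}$. Let $s>0$. Since $\sigma_T=0$, we may define $u_t\in\mathbb C^T$ by
$$\hat u_t(y)=\frac Ts(1-e^{iy/T})\,\hat\sigma(y-s-t).$$
Put $\ell=1+\eta$, $\gamma_t(z)=\big((z-t)^2-\pi^2/\ell^2\big)\chi(z)$, and
$$g_*=\big(\chi(y-s)+\chi(-y-s)\big)^\#,\qquad g_t=\big(\gamma_t(y-s)+\gamma_t(-y-s)\big)^\#.$$

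**Proposition 4.4.** *There is an absolute constant $K_0$ such that, for large $T$, every positive rectification satisfies*
$$u_0^*\Phi_T([g_*])u_0\le K_0\sum_tu_t^*\Phi_T([g_t])u_t.\tag{12}$$

*Proof.* For $v\in\mathbb C^T$ let
$$w_v(\tau)=T^{-1/2}\sum_jv_je^{ijs/T}\eta^{-1}\phi\big((\tau-j/T)/\eta\big).$$
Then $w_v\in C_c^\infty(0,\ell)$ and $\hat w_v(z)=\hat v(s+z)\hat\phi(\eta z)$. Define
$$\mathcal E_t(w)=\|(e^{it\tau}w)'\|_2^2-\pi^2\ell^{-2}\|w\|_2^2.$$
By Parseval's identity,
$$v^*[g_*]v=\|w_v\|_2^2+\|w_{\bar v}\|_2^2,\qquad v^*[g_t]v=\mathcal E_t(w_v)+\mathcal E_t(w_{\bar v}).$$

Let $\psi_t=\sqrt{2/\ell}\,e^{-it\tau}\sin(\pi\tau/\ell)$. Expansion in a sine series shows that
$$\mathcal E_t(w)\ge3\pi^2\ell^{-2}\operatorname{dist}(w,\mathbb C\psi_t)^2\ge\operatorname{dist}(w,\mathbb C\psi_t)^2.$$
The three $\psi_t$ are linearly independent, and their Gram matrix is continuous in $\ell\in[1,2]$. So there is a unit vector $b\in L^2(0,\ell)$ orthogonal to $\psi_{\pm\pi/2}$, with $|\langle b,\psi_0\rangle|\ge1/K$. Consequently
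$$|\langle b,w\rangle|^2\le\mathcal E_{\pm\pi/2}(w),\qquad\|w\|_2^2\le K\big(|\langle b,w\rangle|^2+\mathcal E_0(w)\big).$$
The Hermitian matrix $Y$ defined by $v^*Yv=|\langle b,w_v\rangle|^2+|\langle b,w_{\bar v}\rangle|^2$ therefore satisfies
$$0\le Y\le[g_{\pm\pi/2}],\qquad[g_*]\le K(Y+[g_0]).$$
The map $\Phi_T$ preserves these inequalities, and also $[g_0]\ge0$.

The matrix $\Phi_T(Y)$ is nonnegative and Toeplitz, so it has a representing measure. By (11), $|\hat u_0|^2\le K\sum_{t\ne0}|\hat u_t|^2$ pointwise. Integrating against this measure gives
$$u_0^*\Phi_T(Y)u_0\le K\sum_{t\ne0}u_t^*\Phi_T(Y)u_t.$$
Combining the last two displays proves (12). □

#### 4.2.2. A parabola built from three densities

We choose in turn $\eta\le1/3$, $B$ and $s$, all independent of the densities. Then $T$ is taken large.

Let $\alpha=a_2-a_1$, $\beta=a_3-a_2$ and $s_t=s+t$. Define
$$n_{k,t}(y)=\frac{f_k(y/T)}{f_k(s_t/T)},\qquad n_t=n_{2,t},\qquad p_t=\frac{2s_t^2}{\alpha+\beta}\Big(\frac{n_{1,t}-n_t}\alpha+\frac{n_{3,t}-n_t}\beta\Big).$$
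Put $x=\log(|y|/s_t)$. As $T\to\infty$ we have $n_{k,t}\to e^{-a_kx}$ and $p_t/n_t\to s_t^2\Psi(x)$, where
$$\Psi(0)=\Psi'(0)=0,\qquad\Psi''(x)=2\,\frac{\alpha e^{\alpha x}+\beta e^{-\beta x}}{\alpha+\beta}.$$
Thus $\Psi$ is convex, and for all choices of the exponents,
$$x^2e^{-|x|}\le\Psi(x)\le x^2e^{|x|},\qquad e^{-a_2x}\Psi(x)\le x^2\max(1,e^{-x}).$$

Choose $B\ge10/\sqrt\eta$ such that $|\gamma_t(z)|\le\eta/(1+|z|)$ for $|z|\ge B$. Write $z=|y|-s$. We claim that, for $s$ large in terms of $\eta$ and $B$, and then for $T$ large:

(a) If $|z|\le B$, then $|n_t-1|\le\eta$ and $|p_t-(z-t)^2|\le\eta$.

(b) If $|z|>B$, then $p_t\ge B^2n_t/4$ and $n_t\ge1/(4+4|z|)$.

(c) $|u_t^*[n_{k,t}]u_t-1|\le\eta$ and $|u_t^*[p_t]u_t-\pi^2|\le\eta$.

Claim (a) follows from the bounds on $\Psi$.

For (b), these bounds give $s_t^2\Psi\ge B^2/2$ at $|z|=B$, and convexity extends this to $|z|\ge B$. This settles the first inequality on any range $1/A\le|y|\le A$. For large $A$, (6) makes $n_{3,t}/n_t$ arbitrarily large below this range and $n_{1,t}/n_t$ arbitrarily large above it, uniformly in $T$. For the second inequality, $0<a_2<1$ and (7) give $n_t\ge\frac12\min(1,s_t/|y|)$.

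For (c), first let $T\to\infty$. By (7) and (11), dominated convergence replaces $|\hat u_t|^2$ by $(y/s)^2\Sigma(y-s_t)$. The region $|y-s|>s/2$ then contributes at most
$$K\int\frac{(1+x^2)(1+s/|y|)\,y^2}{(s+|y|)^4}\,dy\le\frac Ks.$$
On the remaining region the integrands are at most $K(1+(y-s_t)^2)\Sigma(y-s_t)$. As $s\to\infty$, the integrals tend to the two moments of $\Sigma$, uniformly in the exponents. This proves (c).

Next we show that, for an absolute constant $K_1$,
$$g_*\ge l_*:=(1-3\eta)n_0-\eta p_0,\qquad g_t\le l_t:=p_t-(\pi^2-K_1\eta)n_t.\tag{13}$$
Periodization adds $O(T^{-2})$ for fixed $\eta$ and $s$. Hence $g_*\ge\chi(z)$ and $g_t\le\gamma_t(z)+2\eta/(1+|z|)$. By (10),
$$\chi(z)\ge1-\eta z^2,\qquad\gamma_t(z)\le(z-t)^2-\pi^2+K\eta.$$
With (a), this proves (13) for $|z|\le B$. For $|z|>B$, claim (b) gives $l_*\le0$ and $g_t\le12\eta n_t\le l_t$.

By (c), we can now fix an absolute $\eta$ so small that
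$$u_0^*[l_*]u_0-K_0\sum_tu_t^*[l_t]u_t\ge1-K\eta\ge\tfrac12.\tag{14}$$
Then $B$ and $s$ are absolute as well. On the other hand, (12) and (13) show that the left side of (14) becomes nonpositive when $\Phi_T$ is applied to each matrix.

Let $d=\max_kd_T(f_k)$, which we may suppose finite. By Lemma 4.1, dividing $\Phi_T$ by $\max_k\lambda_T^-(f_k)$ gives $\lambda_T^-(f_k)\le1\le\lambda_T^+(f_k)$ for each $k$. Hence $\varepsilon_T(f_k)\le d$.

Each of $l_*$ and $l_t$ is a combination of the corresponding $n_{k,t}$, with coefficients bounded by $Ks^2/(\alpha\beta)$. By (c), applying $\Phi_T$ changes the left side of (14) by at most $Ks^2d/(\alpha\beta)$. Therefore $d\ge\alpha\beta/K$. □

### 4.3. Proof of Theorems 2.2 and 2.3

Theorem 2.1 gives the necessity in Theorem 2.2(i). Applied to the endpoints and the midpoint of $[a_1,a_2]$, it also gives the lower bound in Theorem 2.3.

#### 4.3.1. An estimator for one exponent

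By Lemma 4.3, choose $K_a\ge1$ with $|\Delta_a|\le K_a|y|^{-a-1/2}$ for $|y|\ge1$. Let
$$\vartheta=\min(1,K_a|y|^{-1/2}),\qquad b=\vartheta|y|^{-a}-(1-\vartheta)\Delta_a.$$
Then $0\le b\le2\vartheta|y|^{-a}$. Take $\varphi\in C_c^\infty(0,1)$ with $m_a(\varphi)=1$. The map
$$\Phi_T(A)=[(1-\vartheta)\mathcal I_A]+(v_\varphi^*Av_\varphi)[b]$$
is a positive rectification. For $f\in\mathcal F_a^c$, (8) shows that $\Phi_T([f_T])-[f_T]$ has the symbol
$$e_T=(1-\vartheta)(F_T*f_T-f_T)-\vartheta f_T+(1+o(1))b.$$
Lemma 4.3 and (7), with $\epsilon=1/4$, give $e_T\rightsquigarrow0$. By Lemma 4.2, $\varepsilon_T(f)\to0$.

#### 4.3.2. An estimator for two exponents

Let $a_1<a_2\le\bar a<1$ and $h=a_2-a_1$. In Sections 4.3.2 and 4.3.3, constants may depend on $\bar a$ but not on $h$. We take $\eta\le h^4$, smaller than a suitable constant.

Write $x=|y|^{-h}$. If $m_{a_1}(\varphi)=1$, then $dP_\varphi=\frac1{2\pi}|y|^{-a_1}|\hat\varphi|^2dy$ is a probability measure, and $m_{a_1+th}(\varphi)=\int x^tdP_\varphi$. Let
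$$\rho=\sup_{0\neq\varphi\in C_c^\infty(0,1)}\frac{m_{a_2}(\varphi)}{m_{a_1}(\varphi)},\qquad\rho'=(1+\eta)^h\rho.$$
By dilation, $\rho'$ is the corresponding supremum on $(0,1+\eta)$. By (9), $\int(x-1)_+dP_\varphi\le Kh$, so $\rho\le1+Kh$. Jensen's inequality for $\varphi\propto\phi$ gives $\rho\ge e^{-Kh}$.

We choose $\varphi_0,\varphi_1\in C_c^\infty(0,1)$ with $m_{a_1}(\varphi_i)=1$, and write $P_i=P_{\varphi_i}$ and $x_i=m_{a_2}(\varphi_i)$. Let $\varphi_0$ be nearly extremal, so that $0\le\rho'-x_0\le K\eta$.

Let $\hat\varphi_1$ be proportional to $\hat\phi(y-\eta^{-2})$. The integral of $(1+x)(1+\log^2|y|)$ against $P_1$ over $|y-\eta^{-2}|>\eta^{-2}/2$ is $O(\eta^{10})$. Since $h\ge\eta$, it follows that
$$\eta^{3h}\le x_1\le\eta^{3h/2},\qquad\rho'-x_1\ge K^{-1}\min\big(1,h\log(1/\eta)\big).$$

Put
$$p=\frac{x-x_1}{\rho'-x_1},\qquad b_0=\chi|y|^{-a_1}p_+,\qquad b_1=\chi|y|^{-a_1}(1-p),$$
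and define
$$\Phi_T(A)=[(1-\chi)\mathcal I_A]+\sum_{i=0,1}(v_{\varphi_i}^*Av_{\varphi_i})[b_i^\#].\tag{15}$$
The function $b_1$ is negative near zero, but the matrix $[b_1^\#]$ is nonnegative. Indeed, with $w_v$ as in Proposition 4.4 and $s=0$,
$$v^*[b_1^\#]v=\frac{\rho'm_{a_1}(w_v)-m_{a_2}(w_v)}{\rho'-x_1}\ge0.$$
So (15) is a positive rectification.

Let $f\in\mathcal F_a^c$, where $a=a_1+th$ and $0\le t\le1$. By (7), (8) and Lemma 4.3, the symbol of $\Phi_T([f_T])-[f_T]$ converges in the sense of $\rightsquigarrow$ to
$$(1-\chi)\Delta_a+m_a(\varphi_0)\chi|y|^{-a_1}p_-+\chi|y|^{-a_1}J,$$
where $J=p\,m_a(\varphi_0)+(1-p)m_a(\varphi_1)-x^t$.

In the norm $\|\cdot\|_a$, the first term is at most $K\sqrt\eta$, by (10) and Lemma 4.3. The second is supported on $|y|\ge\eta^{-3/2}$, so it is at most $K\eta/h\le K\sqrt\eta$. For the third, let $r(x)=1+t(x-1)-x^t$. Since $p\rho'+(1-p)x_1=x$,
$$J=r(x)-p\int r\,dP_0-(1-p)\int r\,dP_1+tp(x_0-\rho').\tag{16}$$

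For $t=0$ we have $J=0$. For $t=1$ we have $|J|\le K\eta(x+x_1)/h$. Also $\chi x_1\le Kx$, because $\chi\le K(\eta|y|)^{-h}$. Lemma 4.2 now gives
$$\limsup\varepsilon_T(f)\le K\sqrt\eta\qquad\text{for all }f\in\mathcal F_{a_1}^c\cup\mathcal F_{a_2}^c.$$

Each class $\mathcal F_{a_i}^0$ has a countable dense subset for the distance $\|\log(f/g)\|_\infty$. Let $\eta=\eta_T\to0$ so slowly that $\varepsilon_T\to0$ on these two subsets. Since $\Phi_T$ preserves order, the convergence extends to both classes. This proves Theorem 2.2(i).

#### 4.3.3. Intermediate exponents

It suffices to prove the upper bound in Theorem 2.3 for small $h$. Take $\eta=h^4$ and $\lambda=\log(1/h)$, and put
$$\Lambda(y)=\big(1+|\log|y||/\lambda\big)^2\max(1,x).$$
Taylor's formula gives $0\le r(x)\le\max(1,x)\log^2x\le h^2\lambda^2\Lambda$. The estimates on $\varphi_1$ give $|p|\le K\Lambda$ and $\int\Lambda\,dP_1\le K$. The decay of $\chi$ gives $\big\|\chi|y|^{-a_1}\Lambda\big\|_a\le K$. By (16), it remains to choose $\varphi_0$ so that also $\int\Lambda\,dP_0\le K$.

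Choose $\varphi\in C_c^\infty(0,1-\eta)$ with $m_{a_1}(\varphi)=1$ and $\bar x:=m_{a_2}(\varphi)\ge(1-2\eta)\rho$. Let $\hat\varphi_0$ be proportional to $\hat\varphi(y)\hat\phi(\eta y)$.

We have $\int(1-x)_+dP_\varphi=\int(x-1)_+dP_\varphi+1-\bar x\le Kh$. Hence $P_\varphi(|y|>h^{-2})\le K/\lambda$, and $\int\chi\,dP_\varphi\ge1/2$. Thus $dP_0\le2\chi\,dP_\varphi$. Using (9) on $[-1,1]$ and $\chi\Lambda\le K$ elsewhere, we get $\int\Lambda\,dP_0\le K$.

Finally, $x>\bar x$ forces $|y|\le K$. Therefore
$$\int(x-\bar x)\chi\,dP_\varphi=\int(\bar x-x)(1-\chi)\,dP_\varphi\ge-K\eta^2.$$
So $x_0\ge\bar x-K\eta^2$, and $\varphi_0$ is still nearly extremal. This proves Theorem 2.3.

#### 4.3.4. Two exponents with arbitrary slowly varying factors

Let $a_1<a_2$. Suppose that $\varepsilon_T(f)\to0$ for $f=|\theta|^{-a_1}$ and for all $f\in\mathcal F_{a_2}^c$. We derive a contradiction, which proves the necessity in Theorem 2.2(ii). Constants may now depend on both exponents. Put $R_i=[|y|^{-a_i}]$.

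*Step 1: the estimator keeps low and high frequencies apart.* For a bounded real $g$ and $R=R_T(|\theta|^{-a_2})$, define the seminorm
$$\beta_T(g)=\big\|R^{-1/2}(\Phi_T-\mathrm{id})\big(R_T(|\theta|^{-a_2}g)\big)R^{-1/2}\big\|.$$
By hypothesis, $\beta_T(g)\to0$ whenever $|\theta|^{-a_2}(1+g)\in\mathcal F_{a_2}^c$. Let $\zeta_k(y)=(1-|\log|y||/k)_+$. We claim that
$$\epsilon_k:=\limsup_{T\to\infty}\beta_T(\zeta_k(T\cdot))\to0\qquad\text{as }k\to\infty.$$

We use a gliding hump argument. Suppose that $\epsilon_{k_j}>3\epsilon>0$ with $k_j\to\infty$. Choose $T_j$ successively so large that the functions $\tilde\zeta_j=\zeta_{k_j}(T_j\cdot)$ have disjoint supports tending to zero, and
$$\beta_{T_j}(\tilde\zeta_j)>3\epsilon,\qquad\beta_{T_j}\Big(\sum_{i<j}\tilde\zeta_i\Big)<\epsilon,\qquad\beta_{T_i}(\tilde\zeta_j)<2^{-j}\epsilon\quad(i<j).$$
The last condition can be met because $\int|\theta|^{-a_2}\zeta_k(T\theta)d\theta\to0$. For $g=\sum_j\tilde\zeta_j$, the function $1+g$ is continuous away from zero and slowly varying. Yet $\beta_{T_j}(g)>\epsilon$ for all $j$, contrary to the hypothesis.

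*Step 2: three limiting measures.* Let $\rho_T=\max(\rho,\lambda_{\max}(R_1^{-1}R_2))$. From $[b_1^\#]\ge0$ and $1-\chi\le(\eta|y|)^h$, we get $\limsup\rho_T\le\rho'+\eta^h$ for every small $\eta$. Hence $\rho_T\to\rho$.

Put $H=\rho_T^{-1}R_2R_1^{-1}R_2$. Diagonalizing $R_1^{-1/2}R_2R_1^{-1/2}$ shows that
$$0\le R_2-H\le\rho_TR_1-R_2.$$
Let $q=|y|^{-a_2}\min(1,|y|^{-h})$. The Cauchy–Schwarz inequality gives $|w^*R_2v|^2\le w^*(R_1+R_2)w\cdot v^*[q]v$, so $H\le K[q]$. Also $\|(q-|y|^{-a_2}\zeta_k)_+\|_{a_2}\to0$. By Lemma 4.2, there are $\delta_k\to0$ such that, for each $k$ and large $T$,
$$H\le K[|y|^{-a_2}\zeta_k]+\delta_kR_2.\tag{17}$$

Take representing measures of $\rho_TR_1-R_2$, $\Phi_T(R_2-H)$ and $\Phi_T(H)$. These matrices are at most $KR_1$. Testing them on modulations of $v_\phi$ shows that the measures give uniformly bounded mass to unit intervals. Along a subsequence they have vague limits $\mu_1$, $\mu_2$ and $\nu$, respectively.

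Write $\langle U,V\rangle_i=\frac1{2\pi}\int U\bar V|y|^{-a_i}dy$, with norm $\|\cdot\|_{(i)}$. By (8) and the hypothesis, every $V=\hat\varphi$ with $\varphi\in C_c^\infty(0,1)$ satisfies
$$\int|V|^2d\mu_2\le\int|V|^2d\mu_1=\rho\|V\|_{(1)}^2-\|V\|_{(2)}^2,\qquad\int|V|^2d(\mu_2+\nu)=\|V\|_{(2)}^2.\tag{18}$$
By (17) and Step 1, we also have
$$\int|V|^2d\nu\le K\int|y|^{-a_2}\zeta_k|V|^2dy+(K\epsilon_k+\delta_k)\|V\|_{(2)}^2.$$
Take $V=\hat\phi(\cdot-j)$. Letting $|j|\to\infty$ and then $k\to\infty$, we obtain
$$\mu_i([j,j+1])\le K(1+|j|)^{-a_i},\qquad\nu([j,j+1])=o(|j|^{-a_2}).\tag{19}$$

*Step 3: interpolation on a common support.* Let $\mathcal H$ be the closure of the functions $V$ above in the norm $\|\cdot\|_{(1)}$. Its elements are entire functions, being transforms of distributions supported in $[0,1]$. By (9) and (19), the relations (18) extend to $\mathcal H$.

The form $\|\cdot\|_{(2)}^2$ is compact on $\mathcal H$. Indeed, bounded sequences have locally uniformly convergent subsequences, and $|y|^{-h}\to0$ at infinity. Its largest eigenvalue is $\rho$. Let $\mathcal N\ne\{0\}$ be the corresponding eigenspace. Then
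$$\|V\|_{(1)}^2\le K\int|V|^2d\mu_1\qquad\text{for }V\in\mathcal N^\perp.\tag{20}$$

By (18), both $\mu_1$ and $\mu_2$ are carried by the discrete set $\mathcal Z$ of common real zeros of the elements of $\mathcal N$. Fix $0\ne U\in\mathcal N$. If $U$ vanishes to order $m$ at $z\in\mathcal Z$, then $U(y)/(y-z)^m$ is square integrable. By the Paley–Wiener theorem it is the transform of an element of $L^2(0,1)$, so it lies in $\mathcal H$. It vanishes at every point of $\mathcal Z$ except $z$. Hence every finitely supported function on $\mathcal Z$ is the restriction of an element of $\mathcal N^\perp$.

*Step 4: rescaling.* Let $\mu_{i,s}$ be $s^{a_i-1}$ times the image of $\mu_i$ under $y\mapsto y/s$. Define $\nu_s$ in the same way, with the factor $s^{a_2-1}$. By (19), these measures give uniformly bounded mass to unit intervals, and $\nu_s\to0$ vaguely as $s\to\infty$.

Let $\mathcal W=\{\hat\varphi:\varphi\in C_c^\infty(0,\infty)\}$. For $W\in\mathcal W$ and large $s$, we may apply (18) to $W(\cdot/s)$. The integrals of the functions $|W|^2$ determine a tempered measure, by polarization and Fourier transformation. Thus, vaguely,
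$$\mu_{1,s}\to\frac\rho{2\pi}|y|^{-a_1}dy,\qquad\mu_{2,s}\to\frac1{2\pi}|y|^{-a_2}dy.$$
Let $\mathcal H_+$ be the closure of $\mathcal W$ in $L^2(|y|^{-a_1}dy)$, and let $\Pi$ be the orthogonal projection onto it.

Fix $G\in C_c(\mathbb R)$. By Step 3, there is $V_s$ with $V_s(\cdot/s)\in\mathcal N^\perp$ and $V_s=G$ on $\mathcal Z/s$. By (20), the $V_s$ are bounded in $\mathcal H_+$. Pass to a subsequence along which they converge weakly to some $V$. For $W\in\mathcal W$ and large $s$, (18) gives
$$\int G\bar W\,d\mu_{1,s}=\rho\langle V_s,W\rangle_1-s^{-h}\langle V_s,W\rangle_2.$$
The last term is $O(s^{-h/2})$, since $s^{-h}\|V_s\|_{(2)}^2\le\rho\|V_s\|_{(1)}^2$. Therefore $V=\Pi G$.

Now take $W=\widehat{\phi'}$, which vanishes at zero. Again by (18),
$$\int G\bar W\,d\mu_{2,s}=\langle V_s,|y|^{-h}W\rangle_1-\int V_s\bar W\,d\nu_s.$$
By (9) and (19), $\int|V_s|^2|y|^hd\nu_s$ is bounded, while $\int|W|^2|y|^{-h}d\nu_s\to0$. So the last term tends to zero. We conclude that $\langle G-\Pi G,|y|^{-h}W\rangle_1=0$ for every $G\in C_c(\mathbb R)$. That is, $|y|^{-h}W\in\mathcal H_+$.

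Elements of $\mathcal H_+$ are transforms of distributions supported in $[0,\infty)$. But $|y|^{-h}W$ is a nonzero multiple of the transform of $|\cdot|^{h-1}*\phi'$. At $\tau<0$ this function equals
$$(1-h)\int\phi(\tau')(\tau'-\tau)^{h-2}d\tau'>0.$$
This contradiction completes the proof of Theorem 2.2. □

### 4.4. Proof of Theorem 2.4

#### 4.4.1. Reduction to a convolution

We have $R_T(f_\omega)=D_\omega R_T(f)D_\omega^*$, which gives the first assertion of (ii). The map
$$A\mapsto\frac1{2\pi}\int_{-\pi}^\pi D_\omega^*\Phi_T(D_\omega AD_\omega^*)D_\omega\,d\omega$$
is an equivariant positive rectification. Averaging the matrix inequalities that define $\lambda_T^\pm(f_\omega)$ shows that its distortion at $f$ is at most $\sup_\omega d_T(f_\omega)$. We may therefore assume that $\Phi_T$ is equivariant.

Every $[g]$ is an integral of modulations of $\mathbf 1\mathbf 1^*$. Applying Carathéodory's theorem to $\Phi_T(\mathbf 1\mathbf 1^*)$, we find a measure $\mu\ge0$ on $[-\pi T,\pi T)$ such that
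$$\Phi_T([g])=[\mu*g]\qquad\text{for all }g.$$
If $\mu=0$, the distortion is infinite. Otherwise we normalize $\mu$ to have mass one, which means that $\Phi_T(I)=I$.

With the absolute $\eta$ and $s$ of Section 4.2.2, define
$$\Gamma(z)=u_0^*[g_*(\cdot-z)]u_0-K_0\sum_{t=0,\pm\pi/2}u_t^*[g_t(\cdot-z)]u_t.$$
Proposition 4.4 says that $\int\Gamma\,d\mu\le0$. By (13) and (14), applied to any fixed three densities with different exponents, $\Gamma(0)\ge1/2$ for large $T$. Since $|\hat u_t|^2\le K/(1+y^2)$, we also have $|\Gamma'|\le K$ and $|\Gamma(z)|\le K/(1+z^2)$. Hence, for an absolute $\delta\in(0,1)$,
$$\mu(|z|\le\delta)\le K\int_{|z|>\delta}\frac{d\mu(z)}{1+z^2}.\tag{21}$$
In particular, $\mu(|z|>\delta)\ge1/K$.

#### 4.4.2. The lower bound

Let $q_T=F_T*f_T$. Testing on the vector $\mathbf 1$ gives
$$\lambda_T^-(f)\le\frac1{q_T(0)}\int q_T\,d\mu.\tag{22}$$
By (7), $q_T\to q=F*|\cdot|^{-a}$ locally uniformly, and $q_T(z)\le K_a(1+|z|)^{-a/2}$. So the convergence is uniform on $[-\pi T,\pi T]$. Fourier transformation gives
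$$1-\frac{q(z)}{q(0)}=a(a+1)\int_0^1\tau^{a-1}(1-\tau)(1-\cos z\tau)\,d\tau.$$
This is nonnegative, and at least $a/K$ for $|z|>\delta$. Thus $\limsup\lambda_T^-(f)\le1-a/K$, which proves (ii). Lemma 4.1 and $\Phi_T(I)=I$ give $\lambda_T^+(f)\ge1$. Hence $\liminf d_T(f)\ge a/K$.

Now let $a\ge7/8$ and let $T$ be large. Then $f_T\le2/|y|$ for $|y|\le1$, and $f_T\le2|y|^{-3/4}$ for $|y|\ge1$. The integrals of $f_T$ over $[-1,1]$ and $[-\delta/4,\delta/4]$ are both of order $1/(1-a)$, with absolute constants. Therefore $q_T(z)/q_T(0)\le K(1+|z|)^{-3/4}$. By (21) and (22),
$$\lambda_T^-(f)\le K\int_{|z|>\delta}|z|^{-3/4}d\mu(z).\tag{23}$$

For $\delta\le|z_0|\le\pi T$, define $v$ by $\hat v(y)=\frac T{z_0}(1-e^{iy/T})\hat\sigma(y-z_0)$. By (11),
$$|\hat v(y)|\le\frac{K|y|}{|z_0|(1+|y-z_0|)^2},\qquad\text{so}\qquad v^*[f_T]v\le K|z_0|^{-3/4}.$$
Also $|\hat v|\ge1/K$ within distance $\delta/2$ of $z_0$. Consequently
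$$\frac{\mu(|z-z_0|\le\delta/4)}{K(1-a)}\le v^*[\mu*f_T]v\le K\lambda_T^+(f)|z_0|^{-3/4}.$$
Insert this into (23), summing over a grid of points $z_0$ of mesh $\delta/4$. Since $\sum_jj^{-3/2}<\infty$, we obtain $\lambda_T^-(f)\le K(1-a)\lambda_T^+(f)$. Together with $\liminf d_T(f)\ge a/K$, this proves (i).

#### 4.4.3. The biased estimator

Lemmas 4.2 and 4.3 give $\limsup\varepsilon_T(f)\le Ka/(1-a)$. The matrix $(1-2|j-k|/T)_{j,k}$ is the average of the $T$ matrices $e_le_l^\top$, where $e_l$ has entries $1$ up to index $l$ and $-1$ afterwards. Its Schur product with $R_T$, which is $2\Phi_T(R_T)-R_T$, is therefore nonnegative. Thus $\lambda_T^-(f)\ge1/2$ and $d_T(f)\le4\varepsilon_T(f)$. This proves (iii). □

### 4.5. Proof of Proposition 2.5

(i) For a deterministic $v$, the functional $A\mapsto v^*\Phi_T(A)v$ is positive. Hence there is $M\ge0$ such that
$$v^*\Phi_T(S)v=\frac1N\sum_nc_nz_nMz_n^*,\qquad\operatorname{tr}M=v^*\Phi_T(R_T)v.$$
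Under A1, $\mathbb E|z_nw|^4\le3$ for every unit vector $w$. By Minkowski's inequality, $\mathbb E(z_nMz_n^*)^2\le3(\operatorname{tr}M)^2$. By A2, the variance of $v^*\Phi_T(S)v$ is therefore $O(1/N)$ times its squared mean. Apply this to two vectors attaining $\lambda_T^\pm(f)$.

(ii) Each of these estimators is an integral of deterministic nonnegative matrices. The coefficients are the values $\mathcal I_S(y)$ and at most two further quadratic forms $v^*Sv$. It suffices to prove that all these coefficients are uniformly $1+o(1)$ times their means.

For a deterministic $v\neq0$, we have $v^*Sv/v^*R_Tv=N^{-1}\sum_nc_n|z_nw|^2$ with $\|w\|=1$. The variables $|z_nw|^2$ have mean one and are uniformly sub-exponential. By A2 and Bernstein's tail bound, a relative deviation larger than a fixed $\epsilon>0$ has probability at most $2\exp(-\delta_\epsilon N/\log T)$, where $\delta_\epsilon>0$. This is smaller than every power of $T$.

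Apply this bound to the two additional forms, and to $\mathcal I_S$ on a grid of mesh $T^{-4}$. For large $T$ we have $T^{-1}\le\mathcal I_{R_T}\le T^2$. Bernstein's inequality for trigonometric polynomials gives $\|\mathcal I_A'\|_\infty\le\|\mathcal I_A\|_\infty$, which extends the estimate from the grid to all $y$. The Borel–Cantelli lemma completes the proof. □

## References

[1] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, second edition. Springer, 2010.

[2] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1989.

[3] T. T. Cai, Z. Ren, and H. H. Zhou. Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probability Theory and Related Fields*, 156:101–143, 2013.

[4] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

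[5] C. M. Hurvich and K. I. Beltrão. Asymptotics for the low-frequency ordinates of the periodogram of a long-memory time series. *Journal of Time Series Analysis*, 14:455–472, 1993.

[6] P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[7] C. T. Mullis and L. L. Scharf. Quadratic estimators of the power spectrum. In S. Haykin, editor, *Advances in Spectrum Analysis and Array Processing*, volume I. Prentice Hall, 1991.

[8] K. S. Riedel and A. Sidorenko. Minimum bias multiple taper spectral estimation. *IEEE Transactions on Signal Processing*, 43:188–195, 1995.

[9] P. M. Robinson. Log-periodogram regression of time series with long range dependence. *Annals of Statistics*, 23:1048–1072, 1995.

[10] P. Tian and J. Yao. Whitening long range dependence in large sample covariance matrices of multivariate stationary processes. Revised as *Ratio-consistent estimation for long range dependent Toeplitz covariance with application to matrix data whitening*, arXiv:2006.02070. Statement numbers refer to the version with the first title.

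[11] J. Vinogradova, R. Couillet, and W. Hachem. Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection. *IEEE Transactions on Signal Processing*, 63:4903–4913, 2015.
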